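# Braess Paradox and Price of Anarchy on Two-Way Roads with Multiple Origins–Destinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a network of two-way roads with $n$ junctions travel $k$ populations, each with its own origin and destination. The time needed to cross a road is the same for all drivers. It is an arbitrary continuous, weakly increasing function of the total traffic in the two directions. We compare the longest travel time at a Nash equilibrium with finite travel times to the longest travel time of any other routing. On planar networks, for fixed $k$ and large $n$, the worst ratio is $n^{\Theta(k^2)}$. For $k\ge 26$, opening a single road can cause a loss of this order. On general networks with a fixed origin–destination pattern, the worst ratio is exponential in $n$ if three origin–destination pairs have six distinct end points. Otherwise it is linear, with slope exactly $1$, $2$ or $4$.

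## 1 Introduction

Several *populations* of drivers share a road network, each heading from its own origin to its own destination. Left to themselves, they settle at a *Nash equilibrium*, where nobody can arrive sooner by changing route. Such a state can be slow for everybody. Opening a road can make it slower still, which is the *Braess paradox* [2].

Colombo, Giuzzi and Marcellini [5] prove that these equilibria exist for continuous, possibly unbounded, costs. They also discuss how a road opened for one population can harm another. They leave open the comparison between equilibria and optimal states, and they suggest studying two-way roads whose two directions interact.

We carry out this comparison when the travel time on a road is common to all populations and depends on the total traffic in both directions. If costs may depend on the population, no finite bound exists, see §3.1. For arbitrary costs, the ratio of mean travel times is unbounded already on two parallel roads. As in [12, 15], we therefore compare *longest* travel times.

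On one-way roads with a single population, the worst ratio is $n-1$, as shown by Roughgarden [15]. Lin, Roughgarden, Tardos and Walkover [12] proved that with two populations it is exponential in $n$, and that one new road can be responsible for this. Their upper bounds are exponential too. Other works characterize the structures that are immune to the paradox [3, 4, 13]. To our knowledge, no subexponential bound was available for two-way or planar networks with several origins and destinations.

Our main result concerns *planar* networks of two-way roads. There the worst ratio is polynomial for each fixed number $k$ of populations, and the order of the degree is exactly $k^2$. Both planarity and two-way traffic are needed, see §3.3 and §3.5.

Without planarity, we classify all origin–destination patterns. In particular, two populations give the ratio $n-1$, as a single one does, while three give an exponential ratio.

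The proofs reduce the problem to the extreme rays of a cone of road lengths, a device borrowed from the duality theory of multicommodity flows [17]. The linear bounds then follow from metric packing theorems of Karzanov [8, 9] and Hirai [7]. The role of three disjoint pairs is familiar in that theory, see also [10]. The planar upper bound starts from Schrijver's decomposition of graphs on surfaces [16]. The planar lower bound uses chord arrangements of the kind that underlie the Okamura–Seymour theorem [14].

Section 2 contains the definitions and the statements. Section 3 constructs the networks that give the lower bounds. The remaining proofs are collected in Section 4.

## 2 Formal Framework and Main Results

A *network* is a finite connected undirected graph, possibly with parallel edges, together with $k$ pairs $(\mathcal O_i,\mathcal D_i)$ of vertices, $\mathcal O_i\neq\mathcal D_i$. Its $n$ vertices are the *junctions* and its edges are the *roads*. The *routes* of population $i$ are all the simple paths from $\mathcal O_i$ to $\mathcal D_i$.

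Population $i$ has a size $d_i>0$. A *state* $\theta$ distributes each population among its routes. The *load* $\eta_r(\theta)$ is the total traffic on road $r$, both directions included. The travel time on $r$ is $\tau_r(\eta_r)$, where
$$\tau_r\colon\mathbb R_+\to\mathbb R_+\cup\{+\infty\}$$
is continuous and weakly increasing. Times add up along routes, and $T_{\max}(\theta)$ is the largest travel time of a route used in $\theta$.

A state is a *Nash equilibrium* if each population uses only its fastest routes. **Throughout, we consider only equilibria with finite travel times.** When the $\tau_r$ are finite, equilibria exist and all have the same travel times [1].

**Definition 2.1.** The *price of anarchy* $\rho$ of a network is the least number such that
$$T_{\max}(\theta^*)\le\rho\;T_{\max}(\theta)$$
for all sizes, all costs, all Nash equilibria $\theta^*$ and all states $\theta$. The *Braess ratio* $\beta$ is defined in the same way, with $\theta$ restricted to the Nash equilibria obtained after closing one road.

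Thus $\beta\le\rho$. The number $\rho$ also bounds the gain from closing any set of roads.

**Theorem 2.2.**

**(a)** Every planar network with $n$ junctions and $k$ populations satisfies
$$\beta\le\rho\le n\,\bigl(k^2\,2^{k+2}\,n\bigr)^{2k^2}.$$

**(b)** For all integers $K\ge1$ and $m\ge2$, there is a planar network with at most $22K+4$ populations and at most $150K^4m^2$ junctions for which $\beta\ge m^{K^2}$.

Hence, for fixed $k\ge26$ and large $n$, the worst values of $\beta$ and $\rho$ on planar networks are both $n^{\Theta(k^2)}$, with absolute constants in the exponent. For $\rho$ this holds for every $k\geq 1$, since the first example in §3.2 is planar.

The *pattern* of a network is the simple graph whose edges are the pairs $\{\mathcal O_i,\mathcal D_i\}$. Let $H$ be a nonempty simple graph without isolated vertices. We call $\rho_H(n)$ and $\beta_H(n)$ the largest values of $\rho$ and $\beta$ over networks with at most $n$ junctions whose pattern is isomorphic to a subgraph of $H$. The sign $+$ between graphs denotes disjoint union.

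**Theorem 2.3.** Let $n\ge16$.

**(a)** Suppose $H$ does not contain three pairwise disjoint edges. Then
$$c_H\,(n-15)\le\rho_H(n)\le c_H\,(n-1),\qquad
c_H=\begin{cases}1&\text{if }H\text{ does not contain }K_2+K_3,\\ 4&\text{if }H=K_3+K_3,\\ 2&\text{otherwise.}\end{cases}$$
When $c_H=1$, in particular for two populations, $\rho_H(n)=n-1$.

**(b)** Suppose $H$ has $k$ edges, three of which are pairwise disjoint. Then
$$2^{\lfloor (n-8)/5\rfloor}\le\beta_H(n)\le\rho_H(n)\le n\,2^{kn}.$$
In the network giving the lower bound, one new road raises the equilibrium time of *every* population from at most $1$ to at least $2^{\lfloor (n-8)/5\rfloor}$.

Both theorems rest on the following notion. A *length function* $\ell$ assigns a number $\ell_r\geq0$ to each road. We write $L_i(\ell)$ for the length of a shortest route of population $i$.

**Definition 2.4.** $\mathcal K(\ell)$ is the polyhedral cone of the length functions $\lambda$ such that:

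- $\lambda$ vanishes wherever $\ell$ does;
- every $\ell$-shortest route of each population is also $\lambda$-shortest.

A length function $\lambda\neq0$ is *rigid* if $\mathcal K(\lambda)$ contains only multiples of $\lambda$. We set
$$\kappa=\sup\left\{\frac{\max_iL_i(\lambda)}{\min\{\lambda_r:\lambda_r>0\}}\;:\;\lambda\text{ rigid}\right\}.$$

**Proposition 2.5.** Every network satisfies $\kappa\le\rho\le(n-1)\,\kappa$.

The next lemma turns linear relations valid on $\mathcal K(\ell)$ into inefficient equilibria.

**Lemma 2.6.** Let $\ell_{r_0}>0$. There is $\lambda\in\mathcal K(\ell)$, with $\lambda_{r_0}=1$, having the following properties.

**(a)** For suitable sizes there are states $\theta^*$ and $\theta$ such that $\theta^*$ uses only $\lambda$-shortest routes and
$$\eta_r(\theta)<\eta_r(\theta^*)\quad\text{whenever }r\ne r_0\text{ and }\lambda_r>0 .$$
Moreover, $\rho\ge\max_iL_i(\lambda)$. This part also holds for one-way roads.

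**(b)** Suppose $r_0=uv$ is the first road of an $\ell$-shortest route of population $1$, with $u=\mathcal O_1$. Move $\mathcal O_1$ to a new junction $o$, joined to $u$ and to $v$. For suitable sizes and finite, convex, $\mathbf C^1$ costs:

- with $ou$ closed, the equilibrium time is $1$ for population $1$ and $0$ for the others;
- with $ou$ open, the equilibrium time of population $i$ is $L_i(\lambda)$.

Adding the junction $o$ preserves planarity.

## 3 Specific Cases

Let $\lambda\in\mathcal K(\ell)$. Two paths with the same ends, each contained in some $\ell$-shortest route, have the same $\lambda$-length. Using this twice gives the following rule.

**(Q)** Let four paths form a quadrilateral. Suppose that, for each pair of opposite corners, both halves joining these corners are contained in $\ell$-shortest routes. Then opposite sides have the same $\lambda$-length.

### 3.1 Costs Depending on the Population

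Two populations of size $1$ cross first one of two parallel roads $r_1,r_2$, and then one of two parallel roads $r_3,r_4$. The first population pays $(\eta-1)_+$ on $r_1$, pays $1$ on $r_2$, and pays nothing elsewhere. The second pays $(\eta-1)_+$ on $r_3$, pays $1$ on $r_4$, and pays nothing elsewhere.

The state where everybody takes $(r_1,r_3)$ is an equilibrium with cost $1$. If the first population takes $(r_1,r_4)$ and the second takes $(r_2,r_3)$, all costs vanish. Thus the ratio is infinite. A related example is in [11].

### 3.2 Linear Growth

Give unit lengths to the roads of the following networks.

1. A single road with one population.
2. The graph $K_{2,3}$, with one population for each pair of junctions in the same class. The pattern is $K_2+K_3$.
3. The graph $\Gamma_{3,3}$, obtained from $K_{3,3}$ by subdividing each edge and joining the nine new vertices to a common hub. There is one population for each pair in the same class of $K_{3,3}$. The pattern is $K_3+K_3$.

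These networks have $n_0=2,5,16$ junctions, and their origin–destination distances are $c=1,2,4$. Rule (Q) applies to every $4$-cycle and shows that each $\lambda\in\mathcal K(\ell)$ is constant.

Fix a road $r_0$ and an integer $m\geq1$. Take $\theta^*,\theta$ from Lemma 2.6(a), with loads $\eta^*,\eta$. Moving $\theta$ towards $\theta^*$, we may assume $(1-1/m)\,\eta_{r_0}<\eta^*_{r_0}$. Give each road $r\ne r_0$ time $0$ at load $\eta_r$ and time $m$ at load $\eta^*_r$.

Following [15], replace $r_0$ by a chain of $m$ pairs of parallel roads. In each pair, one road has constant time $1$. The other has time $0$ at load $(1-1/m)\eta_{r_0}$ and time $1$ at load $\eta^*_{r_0}$.

If the constant roads stay empty, $\theta^*$ is an equilibrium with time $cm$. In $\theta$, split the traffic of $r_0$ into $m$ equal parts, and let the $j$-th part use the constant road in the $j$-th pair only. Then no route takes more than $1$. The network has $n=n_0+m-1$ junctions, so
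$$\rho\ge c\,(n-n_0+1).$$
This proves the lower bounds in Theorem 2.3(a).

### 3.3 Three Populations

Take as junctions points of $\mathbb R^3$, and as the length of a road the $\|\cdot\|_\infty$ distance between its ends. Let
$$w_0=(0,0,0),\qquad w_1=(1,-1,1),\qquad w_2=(2,0,0),\qquad w_{j+3}=w_j+(1,1,1).$$
For $s=0,\dots,J-1$, *level $s$* consists of the points $2^sw_0,\dots,2^sw_6$ and of the roads joining those whose indices differ by $1$ or $3$. Each of these roads is a vector $2^s(\pm1,\pm1,\pm1)$.

For a large $\Lambda$, set $\mathcal O_1=0$ and $\mathcal D_1=\Lambda e_1$. For $i=2,3$, set $\mathcal O_i=-\Lambda e_i$ and $\mathcal D_i=\Lambda e_i$. Join these six points to the points of all levels.

A route of population $i$ is shortest if each of its roads raises the $i$-th coordinate by its own length. All points $p$ of the levels satisfy $p_1\ge|p_2|,|p_3|$, and $\Lambda$ is large. Hence each road of each level, run in the direction in which $p_i$ increases, lies on a shortest route of population $i$.

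Let $\lambda\in\mathcal K(\ell)$. Along each such road, the $\lambda$-distance from $\mathcal O_i$ increases by $\lambda_r$.

Consider four consecutive points of a level. The three steps between them are, in some order, positive multiples of $(-1,1,1)$, $(1,-1,1)$ and $(1,1,-1)$. Call their $\lambda$-lengths $x_1,x_2,x_3$, respectively. Call $x_0$ the $\lambda$-length of the road from the first point to the fourth. Population $i$ gives
$$x_0=x_1+x_2+x_3-2x_i\qquad(i=1,2,3),$$
so the four numbers coincide. Therefore all roads of level $s$ have a common $\lambda$-length $y_s$.

The road from $0$ to $2^{s+1}w_3=2^sw_6$ has the same ends as the path $0,\,2^sw_3,\,2^sw_6$. Hence $y_{s+1}=2y_s$. Each population has a shortest route containing this path for $s=J-1$, so
$$L_i(\lambda)\ge2^J y_0\qquad(i=1,2,3).$$

Apply Lemma 2.6(b) to the road $r_0=w_0w_3$. The resulting network has $5J+8$ junctions. This proves the lower bound in Theorem 2.3(b), together with its last assertion.

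### 3.4 Planar Networks with Many Populations

We prove Theorem 2.2(b). The aim is to chain $K^2$ multiplications by $m$ while using only $O(K)$ populations.

**Step 1: The network of an array.** An *array* is a table with $p$ rows and $p$ columns. Each cell holds a finite, possibly empty, list of positive *entries*. No whole row or column is empty.

Mark points $X_0,\dots,X_p$ from top to bottom on the left half of a circle, and points $Z_0,\dots,Z_p$ from top to bottom on its right half. For each entry of cell $(a,b)$, draw a chord from the arc $X_{a-1}X_a$ to the arc $Z_{b-1}Z_b$, with no three chords concurrent.

From top to bottom, the left ends of the chords follow the order in which the entries are read row by row. The right ends follow the order in which they are read column by column. Within a cell, both follow the list. Thus chords of the same row, or of the same column, do not cross.

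Let $\mathcal L$ be the planar graph whose junctions are the regions cut out of the disc by the chords. Adjacent regions are joined by a road, whose length is the entry of the chord between them. A path in $\mathcal L$ is shortest exactly when it crosses no chord twice. The symbols $X_a$ and $Z_b$ also denote the regions containing these points.

The regions along the left half of the circle form the *row path*. Those along the right half form the *column path*. Both are shortest paths.

Build $\mathcal R$ in the same way, after replacing each nonempty list by its sum and reversing the order of the rows. Call its left points $Y_p,\dots,Y_0$ from top to bottom, so that row $a$ lies between $Y_a$ and $Y_{a-1}$.

Reflect $\mathcal R$, place it to the right of $\mathcal L$, and identify the two copies of each $Z_b$. The result is planar. For $i=0,\dots,p$, let one population travel from $X_i$ to $Y_i$.

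**Claim 1.** *Shortest paths of $\mathcal L$ or of $\mathcal R$ remain shortest in $\mathcal L\cup\mathcal R$. For all $i,j$, a shortest path of $\mathcal L$ from $X_i$ to $Z_j$, followed by a shortest path of $\mathcal R$ from $Z_j$ to $Y_i$, is a shortest route.*

For a junction $v$ in either disc, let $f_{ab}(v)$ be the sum of the entries of the chords of cell $(a,b)$ lying above $v$ in that disc. The two definitions agree at each $Z_j$.

Each road changes exactly one $f_{ab}$, by its own length. So a path along which all the $f_{ab}$ are monotone is shortest. This covers the shortest paths of $\mathcal L$ and of $\mathcal R$. It also covers the stated concatenations, because each $f_{ab}$ takes its minimum at one of $X_i,Y_i$ and its maximum at the other. ✓

In the next claim, $\lambda$ is any length function for which the routes of Claim 1 are shortest.

**Claim 2.** *The roads that cross a chord at its two ends have the same $\lambda$-length, which we call the value of the chord. The value of a chord of $\mathcal R$ is the sum of the values of the chords of $\mathcal L$ in the same cell.*

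Consider a chord of $\mathcal L$ in cell $(a,b)$. Its two end roads form a quadrilateral with the paths $U$ and $V$ that follow the chord on its upper and lower side.

The two halves from the upper left to the lower right corner extend, along the row and column paths, to paths from $X_{a-1}$ to $Z_b$. These cross the earlier chords of row $a$, the chord itself, the chords that cross it, and the later chords of column $b$. No chord is crossed twice.

Likewise, the other two halves extend to shortest paths from $X_a$ to $Z_{b-1}$. Claim 1 and (Q) give the first assertion. The same argument applies in $\mathcal R$.

Next, let $U$ run above the first chord of the cell and $V$ below the last one. Let $W$ be the part of the row path crossing the cell. Extending by pieces of the row and column paths, we obtain four shortest paths:

- from $X_{a-1}$ to $Z_{b-1}$ through $U$;
- from $X_a$ to $Z_b$ through $V$;
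- from $X_{a-1}$ to $Z_b$ through $W$ and $V$;
- from $X_a$ to $Z_{b-1}$ through $W$ and $U$.

Let $D(i,j)$ be the common $\lambda$-length of the $\ell$-shortest paths of $\mathcal L$ from $X_i$ to $Z_j$. Then
$$D(a-1,b)+D(a,b-1)-D(a-1,b-1)-D(a,b)=2\lambda(W).$$
Define $D'(i,j)$ similarly in $\mathcal R$, from $Y_i$ to $Z_j$. Since the rows are reversed there, the same combination of the $D'$ equals $-2$ times the value of the chord of $\mathcal R$. By Claim 1, $D(i,j)+D'(i,j)$ does not depend on $j$. So the two combinations add up to zero. ✓

**Step 2: Mirrors.** Let $u_{-q},\dots,u_q$ be a shortest path running along a face. Suppose that, for $j=1,\dots,q$, the roads $u_{j-1}u_j$ and $u_{-j+1}u_{-j}$ have the same length $a_j$.

A *mirror* on this path is drawn inside the face. It consists of:

- a new path $v_0,\dots,v_q$ with lengths $a_1,\dots,a_q$;
- roads $v_ju_j$ and $v_ju_{-j}$, all of a length $\Delta$ larger than every existing distance;
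- three new populations, from $u_0$ to $v_q$, from $u_q$ to $v_0$, and from $u_{-q}$ to $v_0$.

The network remains planar, and the old distances do not change.

**Claim 3.** *If $\lambda$ keeps shortest all the shortest routes of the three new populations, then $u_{j-1}u_j$ and $u_{-j+1}u_{-j}$ have the same $\lambda$-length.*

Extend the distance from $u_0$ to the new junctions by giving $v_j$ the value $a_1+\dots+a_j$. This function changes along each road by at most its length, and it is constant along the roads of length $\Delta$.

Each route of a new population uses a road of length $\Delta$, so its length is at least $\Delta+a_1+\dots+a_q$. Equality holds for the routes
$$u_0,\dots,u_{\pm j},v_j,\dots,v_q\qquad\text{and}\qquad u_{\pm q},\dots,u_{\pm j},v_j,\dots,v_0 .$$
By (Q), both roads in the claim have the $\lambda$-length of $v_{j-1}v_j$. ✓

**Step 3: The array.** Let $p=4K$, and put
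$$\alpha_{ab}=m^{(a-1)K+b-1}\qquad(1\le a,b\le K).$$
The columns come in consecutive pairs, labelled $-K,\dots,-1,+1,\dots,+K$. In each pair, the left column is *wide* and the right one is *thin*. The rows form four consecutive blocks of $K$ rows, each row carrying a label $a$.

| Block | Labels $a$, top to bottom | Wide cell of pair $\pm b$ | Thin cell of pair $\pm b$ |
|---|---|---|---|
| I | $K,\dots,1$ | $m$ copies of $\alpha_{ab}$ | $\alpha_{ab}$ |
| II | $1,\dots,K$ | $m$ copies of $\alpha_{ab}$ | empty |
| III | $1,\dots,K$ | empty | $\alpha_{ab}$ for $+b$, empty for $-b$ |
| IV | $K,\dots,1$ | $m\alpha_{ab}$ for $-b$, empty for $+b$ | empty |

The first entry of block IV, which is $m^{K^2}$, is written as a list of two halves. Read row by row, blocks III and IV give
$$1,\;m,\;\dots,\;m^{K^2-1},\;\tfrac12m^{K^2},\;\tfrac12m^{K^2},\;m^{K^2-1},\;\dots,\;m .$$

The lengths along each of the following segments form a palindrome of even length. We place a mirror on each segment.

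- **(M1)** On the row path of $\mathcal L$: each row of blocks I and II.
- **(M2)** On the column path of $\mathcal L$: the part of each wide column lying in blocks I and II.
- **(M3)** On the column path of $\mathcal L$: the thin column of each pair $+b$.
- **(M4)** On the column path of $\mathcal R$: the part of the wide column of each pair $-b$ lying in blocks II and IV.
- **(M5)** On the row path of $\mathcal L$: blocks III and IV, without their first entry.

Segments on the same path do not overlap. Mirrors (M1) and (M5) are drawn to the left of $\mathcal L$. The others are drawn between the two discs, between consecutive junctions $Z_{j-1}$ and $Z_j$. The final network is therefore planar.

**Step 4: Amplification.** Let $\ell$ be the final length function, let $\lambda\in\mathcal K(\ell)$, and fix $a,b$. In the row of block I labelled $a$, let $x_1,\dots,x_{m+1}$ be the values of the chords of pair $+b$, from left to right. Let $x'_1,\dots,x'_{m+1}$ be those of pair $-b$.

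Mirror (M1) in block I gives
$$x_j=x'_{m+2-j}\qquad(1\le j\le m+1).$$
Mirror (M2), followed by (M1) in block II and by (M2) again, gives
$$x_j=x'_{m+1-j}\qquad(1\le j\le m).$$
So all these values equal one number $\xi_{ab}$. By (M2), so do the corresponding values in block II.

By (M3), the corresponding chord of block III has value $\xi_{ab}$. By Claim 2 and (M4), the corresponding cell of block IV has total value $m\,\xi_{ab}$.

List the $\xi_{ab}$ in lexicographic order. Mirror (M5) says that each of them is $m$ times the previous one. Hence the first cell of block IV has total value $m^{K^2}\xi_{11}$.

The row path from $X_{2K}$ to $X_p=Z_p$ is the initial part of a shortest route. Its first road $r_0$ has $\lambda_{r_0}=\xi_{11}$, and its $\lambda$-length is at least $m^{K^2}\xi_{11}$. Lemma 2.6(b), applied to the population starting at $X_{2K}$, gives $\beta\ge m^{K^2}$.

There are $6K+1$ mirrors, so the number of populations is $4K+1+3(6K+1)=22K+4$. The array has $M=4K^2(m+1)+1\le7K^2m$ entries. Each disc has at most $M^2$ regions, and the mirrors add at most $3M$ junctions. Including the new origin, there are at most $3M^2\le150K^4m^2$ junctions. This proves Theorem 2.2(b).

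### 3.5 Planar Networks of One-Way Roads

Theorem 2.2(a) fails on one-way roads, already for two populations.

Let $t_J$ be the triangle with vertices $A=(0,0)$, $B=(2^J,2^J)$ and $C=(2^J,0)$. Let $t_{j-1}$ be the triangle whose vertices are the midpoints of the sides of $t_j$. The roads are the sides of $t_0$ and the half sides of $t_1,\dots,t_J$. They are directed along
$$a=(1,1),\qquad b=(0,-1),\qquad c=(-1,0).$$
The length of an $a$-road is its increment in either coordinate. The other roads have length $0$.

Population $1$ goes from $A$ to $C$, and population $2$ goes from $C$ to $B$.

Every junction other than $A$ is entered by an $a$-road or a $b$-road, and every junction other than $C$ is left by one. Hence every $a$-road and every $b$-road lies on a route of population $1$ made of such roads. These routes are shortest, since their length is the increment of the first coordinate. The same holds for population $2$, with $a$-roads and $c$-roads.

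Let $\lambda\in\mathcal K(\ell)$, and let $\pi_i$ be the $\lambda$-distance from $\mathcal O_i$. The map $(\pi_1,\pi_2)$ sends each road to a multiple of its own direction. On $t_0$ it is therefore a homothety, with ratio $\lambda_{r_0}$, where $r_0$ is the $a$-side of $t_0$.

Each vertex of $t_j$ is joined to two vertices of $t_{j-1}$ in two different directions. So the map is the same homothety everywhere, and $L_1(\lambda)=2^J\lambda_{r_0}$. By Lemma 2.6(a), $\rho\ge2^J$ with only $3J+3$ junctions.

## 4 Proofs and Further Remarks

We begin with an elementary fact.

**(E)** Let $w$ be a real vector that vanishes wherever $\lambda$ does. Suppose that, for each population, all $\lambda$-shortest routes have the same $w$-length. Then $\lambda\pm\varepsilon w\in\mathcal K(\lambda)$ for small $\varepsilon$.

Indeed, there are finitely many routes, and those that are not shortest are strictly longer.

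If $\lambda\in\mathcal K(\ell)$, then $\mathcal K(\lambda)\subseteq\mathcal K(\ell)$. So (E) shows that *every generator of an extreme ray of $\mathcal K(\ell)$ is rigid*. Also, for a rigid $\lambda$, every $w$ as in (E) is a multiple of $\lambda$. In particular, a rigid $\lambda$ can be scaled to be an integer vector.

**Proof of Lemma 2.6.** Choose a generator $\lambda$ of an extreme ray of $\mathcal K(\ell)$ with $\lambda_{r_0}=1$. Let $\theta^*$ put one unit of traffic on each $\lambda$-shortest route of each population. This fixes the sizes. Call $\eta^*$ the loads, and set $S=\{r\ne r_0:\lambda_r>0\}$.

Suppose that no state has loads strictly below $\eta^*$ on all of $S$. The load vectors form a convex set. By separation, there is $\lambda'\ge0$, nonzero and supported in $S$, such that
$$\lambda'\cdot\eta(\theta)\ge\lambda'\cdot\eta^*\quad\text{for all }\theta .$$
Then $\theta^*$ uses only $\lambda'$-shortest routes, so $\lambda'\in\mathcal K(\lambda)$. Since $\lambda'_{r_0}=0$, this contradicts rigidity.

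Hence the required $\theta$ exists. Call $\eta$ its loads. For $r\in S$, set
$$\tau_r(\xi)=\lambda_r\left(\frac{(\xi-\eta_r)_+}{\eta^*_r-\eta_r}\right)^2,\tag{4.1}$$
and give every other road the constant time $\lambda_r$. Then $\theta^*$ is an equilibrium with times $L_i(\lambda)$, while $T_{\max}(\theta)\le1$. This proves (a). The argument does not depend on the roads being two-way.

For (b), let $\gamma$ be the given route, which is also $\lambda$-shortest. Add to $\theta^*$ an amount $\Lambda=\eta_{r_0}+d_1$ of population $1$ on $\gamma$, where $d_1$ is the size before this addition.

Build a second state in which population $1$ starts at $v$. The added drivers follow $\gamma$ from $v$. The old ones go from $v$ to $u$ and then continue as in $\theta$, with any loops removed. The other populations move as in $\theta$.

On $S$, the second state has strictly smaller loads than the first. On $r_0$, its load is at most $\eta_{r_0}+d_1=\Lambda$, which is again strictly smaller. Use (4.1), with these two load vectors, on $S\cup\{r_0\}$. Give time $0$ to the remaining old roads, time $1$ to $ov$, and time $0$ to $ou$.

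When $ou$ is closed, the second state preceded by $ov$ is an equilibrium, because all old roads take time $0$.

When $ou$ is open, let population $1$ take $ou$ and use the first state. The old roads then take times $\lambda$. The path $u,o,v$ takes time $1=\lambda_{r_0}$, so it is not a shortcut. This is an equilibrium with times $L_i(\lambda)$. ∎

**Proof of Proposition 2.5.** For the lower bound, apply Lemma 2.6(a) to a rigid length function and to its shortest road of positive length.

For the upper bound, let $\theta^*$ be an equilibrium and $\theta$ a state with $T_{\max}(\theta)<+\infty$. Call their loads $\eta^*$ and $\eta$. Put $\ell_r=\tau_r(\eta^*_r)$. An infinite value can occur only on a road that neither state uses, and we replace it by a large number. The equilibrium times are the $L_i(\ell)$.

Let
$$F=\{r:\eta_r\ge\eta^*_r\text{ and }\eta_r>0\},$$
and let $F_0$ be a maximal forest in $F$. By monotonicity, $\ell_r\le T_{\max}(\theta)$ on $F$.

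Write $\ell=\sum_j\alpha_j\lambda^j$, where $\alpha_j>0$ and the $\lambda^j\in\mathcal K(\ell)$ are rigid with smallest positive entry $1$. An $\ell$-shortest route is shortest for all the $\lambda^j$, so $L_i(\ell)=\sum_j\alpha_jL_i(\lambda^j)$.

Fix $j$ such that some $L_i(\lambda^j)$ is positive. Let $\mu_r$ be the $\lambda^j$-distance between the ends of $r$. Then
$$\mu\cdot\eta\;\ge\;\sum_id_i\,L_i(\lambda^j)\;=\;\lambda^j\cdot\eta^*\;\ge\;\mu\cdot\eta^*,$$
and $\mu\cdot\eta>0$.

If $\mu$ vanished on $F$, every road contributing to $\mu\cdot\eta$ would satisfy $\eta_r<\eta_r^*$. This contradicts the inequality above. So some road of $F$ has ends at positive $\lambda^j$-distance. These ends are joined in $F_0$, and hence $\lambda^j(F_0)\ge1$.

Therefore $L_i(\lambda^j)\le\kappa\,\lambda^j(F_0)$ for all $i$ and $j$. Summing over $j$ gives
$$L_i(\ell)\le\kappa\,\ell(F_0)\le\kappa\,(n-1)\,T_{\max}(\theta).\qquad∎$$

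**Reduction of a rigid length function.** Let $\lambda$ be rigid, integer, and such that some $L_i(\lambda)>0$.

Every road $r$ of positive length lies on a shortest route. Otherwise, by (E), $\lambda$ would be a multiple of the indicator of $r$, and all the $L_i(\lambda)$ would vanish.

Contract the roads of length zero, and drop the populations whose ends become identified. No loop of positive length appears, and parallel roads have equal lengths. Keep one road from each parallel class. We obtain a simple connected graph $G$ with positive lengths, which is planar if the network is.

Let $G_i$ be the union of the shortest routes of population $i$ in $G$, directed towards $\mathcal D_i$. It is acyclic, and each of its directed paths extends to a shortest route. The graphs $G_i$ cover $G$.

Call a real vector $w$ on the roads of $G$ *balanced* if, for each $i$, it is the increment of a potential along the arcs of $G_i$. By (E), *the balanced vectors are exactly the multiples of $\lambda$*. To bound $\kappa$, it is thus enough to find a nonzero balanced integer vector whose route lengths are small.

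**Proof of Theorem 2.2(a).** We use the following theorem of Schrijver [16], see also [6].

> Let $E$ be an Eulerian graph embedded in a compact orientable surface. Its edges can be partitioned into closed walks $C_1,\dots,C_t$ such that, for every closed curve $D$,
> $$\operatorname{mincr}(E,D)=\sum_a\operatorname{mincr}(C_a,D).$$

Here $\operatorname{mincr}(E,D)$ is the least number of crossings with $E$ of a curve that is freely homotopic to $D$ and avoids the vertices of $E$. The number $\operatorname{mincr}(C,D)$ is the least number of crossings between curves freely homotopic to $C$ and $D$. Crossings are counted with multiplicity.

Take $\lambda$, $G$ and $G_i$ as in the reduction, and draw $G$ on the sphere.

**Claim 1.** *The boundary of each face of $G_i$ consists of two directed paths with the same ends. We call them the sides of the face.*

Let $G_i$ have $n_i$ vertices and $m_i$ arcs. It has $2m_i$ corners and $m_i-n_i+2$ faces. Call a corner a *switch* if its two arcs both enter, or both leave, its vertex.

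Each vertex other than $\mathcal O_i$ and $\mathcal D_i$ has at least two corners that are not switches. So there are at most $2(m_i-n_i+2)$ switches. Since $G_i$ is acyclic, each face has at least two. Hence each face has exactly two. ✓

Let $E$ be the dual graph of $G$, with the edge dual to $r$ replaced by $2\lambda_r$ parallel copies. It is Eulerian. Its faces correspond to the vertices of the graph obtained from $G$ by cutting each road $r$ into $2\lambda_r$ pieces.

For each origin or destination $v$, choose a small disc, disjoint from $G$, inside the face of $E$ that contains $v$. Call a face of $G_i$ *marked* if it contains one of these discs. Each $G_i$ has at least one and at most $2k$ marked faces.

**Claim 2.** *The edges of $E$ can be partitioned into closed walks with the following property. For each $i$, a walk entering an unmarked face of $G_i$ through one side leaves it through the other side.*

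Attach a handle inside each of the chosen discs, and apply Schrijver's theorem on the resulting surface.

Let $\gamma$ be a shortest route of population $i$. Let $D$ be the closed curve that runs along $\gamma$, goes once through the handle at $\mathcal D_i$, returns along $\gamma$, and goes once through the handle at $\mathcal O_i$. The two excursions stay inside the faces of $E$ containing $\mathcal D_i$ and $\mathcal O_i$. Thus $D$ crosses $E$ exactly $4L_i(\lambda)$ times.

A curve homotopic to $D$ has intersection number $\pm1$ with a circle on each of these two handles. So it visits both faces. Each of its two arcs between these visits crosses $E$ at least $2L_i(\lambda)$ times. Hence
$$\operatorname{mincr}(E,D)=4L_i(\lambda).$$
It follows that each $C_a$ crosses $D$ exactly $\operatorname{mincr}(C_a,D)$ times.

Suppose that some $C_a$ enters and then leaves an unmarked face of $G_i$ through the same side. Choose $\gamma$ containing that side. The face is a disc without handles. So this arc of $C_a$ can be pushed onto the side and then slightly across $\gamma$.

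This removes two crossings with $\gamma$ and creates no new crossing with $D$, which is a contradiction. ✓

The walks of Claim 2 may be very long. We now split them into short ones.

**Claim 3.** *The vector $2\lambda$ is a sum of nonzero, nonnegative integer vectors $w^b$ with two properties. The entries of each $w^b$ add up to at most $B=2^{k+1}n$. Each $w^b$ gives the same length to the two sides of every unmarked face of every $G_i$.*

A crossing of an arc of $G_i$ has sign $+$ if it goes from right to left, and sign $-$ otherwise. A walk passes from one side of a face to the other exactly when its entry and its exit have the same sign.

Define an auxiliary directed graph. Its nodes are the pairs $(\varphi,\sigma)$, where $\varphi$ is a face of $G$ and $\sigma\in\{+,-\}^k$. A step from $(\varphi,\sigma)$ crosses a road $r$ on the boundary of $\varphi$, reaches the face on the other side, and obeys these rules:

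- if $r\notin G_i$, then $\sigma_i$ is unchanged;
- if $r\in G_i$, then $\sigma_i$ becomes the sign of the crossing;
- if $r\in G_i$ and $\varphi$ lies in an unmarked face of $G_i$, the step is allowed only when its sign equals the current $\sigma_i$.

Since $G$ is simple and planar, there are at most $2n\cdot2^k=B$ nodes.

Each walk of Claim 2 lifts to a closed walk of this graph. Indeed, let $\sigma_i$ record the sign of its latest crossing of $G_i$, or be constant if there is no such crossing. Split the lifted walks into simple directed cycles. Let $w^b_r$ be the number of times the $b$-th cycle crosses $r$.

The $w^b$ add up to $2\lambda$, and each has total at most $B$. By the rules above, every passage of a cycle through an unmarked face crosses each of its two sides once. ✓

We can now conclude. A vector is balanced exactly when it gives equal lengths to the two sides of every face of every $G_i$. For each $i$, any one of these equations follows from the others.

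The $w^b$ already satisfy the equations of the unmarked faces. There remain at most $k(2k-1)$ equations, with coefficients $0,\pm1$. Write them as $Aw=0$.

The integer vectors $Aw^b$ have entries of absolute value at most $B$, and their sum is $2A\lambda=0$. Choose a minimal subfamily admitting a linear dependence with positive coefficients. It has $s\le k(2k-1)+1\le2k^2$ members and rank $s-1$.

By Cramer's rule, the coefficients can be taken to be absolute values of minors of order $s-1$, or $1$ if $s=1$. So they are positive integers not exceeding $(s-1)!\,B^{s-1}$.

The same combination of the $w^b$ is a nonzero, nonnegative, balanced integer vector. Its entries add up to at most
$$s!\,B^s\le(2k^2B)^{2k^2}=\bigl(k^2\,2^{k+2}\,n\bigr)^{2k^2}.$$
This bounds $\kappa$, and Proposition 2.5 completes the proof. ∎

**Proof of Theorem 2.3.** The lower bounds were proved in §3.2 and §3.3. Populations with the same pair of end points can be merged, since only total loads matter.

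For (a) we use known packing theorems. If $\Gamma$ is a graph, a *$\Gamma$-metric* on the junctions is the pullback of the graph distance of $\Gamma$ under a map from the junctions to the vertices of $\Gamma$.

Let $\lambda$ have even integer entries. A *packing* is a finite family of such metrics $\mu^j$, with weights $\alpha_j>0$, such that
$$\sum_j\alpha_j\,\mu^j(u,v)\le\lambda_{uv}\ \text{ for each road }uv,\qquad\sum_j\alpha_j\,\mu^j(\mathcal O_i,\mathcal D_i)=L_i(\lambda)\ \text{ for each }i .$$
A packing exists in each of the following cases.

1. If $H$ is $K_4$, $C_5$ or a union of two stars, there is a packing by $K_2$-metrics [8].
2. If $H$ has at most five vertices, or is the union of a triangle and a star, there is a packing by $K_2$- and $K_{2,3}$-metrics [9].
3. If $H=K_3+K_3$, there is a packing by $K_2$-, $K_{2,3}$-, $K_{3,3}$- and $\Gamma_{3,3}$-metrics [7].

These cases cover all graphs without three disjoint edges. The first covers those that also contain no $K_2+K_3$. See [7] and [17, Chapter 72]. The metrics involved take integer values, at most $1$, $2$ and $4$ in the three cases, respectively.

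Let $\lambda$ be rigid, with some $L_i(\lambda)>0$. Scale it to have even integer entries, and take a packing. For a shortest route $\gamma$ of population $i$, let $\mu^j(\gamma)$ be the sum of $\mu^j$ over its roads. Then
$$L_i(\lambda)=\lambda(\gamma)\ge\sum_j\alpha_j\,\mu^j(\gamma)\ge\sum_j\alpha_j\,\mu^j(\mathcal O_i,\mathcal D_i)=L_i(\lambda).$$
Hence $\mu^j(\gamma)=\mu^j(\mathcal O_i,\mathcal D_i)$ for every $j$. So the restriction of each $\mu^j$ to the roads belongs to $\mathcal K(\lambda)$.

One of these restrictions is nonzero, and it is then a multiple of $\lambda$. Thus $\kappa\le c_H$, and Proposition 2.5 gives (a).

For (b) we use a determinant estimate, in the spirit of [12]. After the reduction, a balanced vector is described by potentials $\pi_i$ on the vertices of the $G_i$, normalized by $\pi_i(\mathcal O_i)=0$. There are at most $k(n-1)$ unknowns.

The equations state that, on each road shared by two of the $G_i$, the two potentials have the same increment along the respective orientations. Each equation has at most four nonzero coefficients, all equal to $\pm1$. The space of solutions has dimension one.

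By Cramer's rule and Hadamard's inequality, there is a nonzero integer solution with all entries at most $2^{k(n-1)}$ in absolute value. Hence $\kappa\le2^{k(n-1)}$, and Proposition 2.5 gives (b). ∎

**Remark 4.1.** For two populations, the packing used above is classical and explicit. Let $\pi_i$ be the $\lambda$-distance from $\mathcal O_i$, and let $\delta$ denote the difference between two junctions. Then
$$\max\{|\delta\pi_1|,|\delta\pi_2|\}=\tfrac12\,|\delta(\pi_1+\pi_2)|+\tfrac12\,|\delta(\pi_1-\pi_2)| .$$
The left side is at most $\lambda_r$ on each road, and it equals $L_i(\lambda)$ on the pair $(\mathcal O_i,\mathcal D_i)$. The right side is a weighted sum of the $K_2$-metrics defined by the sublevel sets of $\pi_1\pm\pi_2$.

## 5 Conclusions

Equilibria exist for any number of populations, but their efficiency depends sharply on this number and on the geometry of the network. On two-way roads with common costs, passing from two to three populations turns a linear worst case into an exponential one. Planarity restores a polynomial bound, whose degree grows quadratically with the number of populations.

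Several questions remain open. The planar exponent is determined only up to a constant factor. In the linear cases of Theorem 2.3 we have the slope of $\rho_H$, but not the growth of $\beta_H$. Finally, we have treated only roads on which traffic in the two directions counts equally. It would be interesting to know whether the planar bound persists when oncoming traffic counts with a weight strictly between $0$ and $1$.

## References

[1] M. Beckmann, C. B. McGuire, C. B. Winsten. *Studies in the Economics of Transportation*. Yale University Press, 1956.

[2] D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* 12, 1968.

[3] X. Chen, Z. Diao, X. Hu. Network characterizations for excluding Braess's paradox. *Theory Comput. Syst.* 59, 2016.

[4] X. Chen, C. Wang, D. Yu. A combinatorial characterization of immunity to the strong Braess paradox. arXiv:2611.20640, 2026.

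[5] R. M. Colombo, L. Giuzzi, F. Marcellini. Nash equilibria in traffic networks with multiple populations and origins–destinations. arXiv:2411.12416, 2024.

[6] M. de Graaf, A. Schrijver. Decomposition of graphs on surfaces. *J. Combin. Theory Ser. B* 70:157–165, 1997.

[7] H. Hirai. Metric packing for $K_3+K_3$. *Combinatorica* 30, 2010.

[8] A. V. Karzanov. Metrics and undirected cuts. *Math. Programming* 32, 1985.

[9] A. V. Karzanov. Sums of cuts and bipartite metrics. *European J. Combin.* 11, 1990.

[10] R. Krauthgamer, R. Mosenzon. Exact flow sparsification requires unbounded size. arXiv:2207.07363, 2022.

[11] D. A. Lazar, S. Coogan, R. Pedarsani. Routing for traffic networks with mixed autonomy. arXiv:1809.01283, 2018.

[12] H. Lin, T. Roughgarden, É. Tardos, A. Walkover. Stronger bounds on Braess's paradox and the maximum latency of selfish routing. *SIAM J. Discrete Math.* 25, 2011.

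[13] I. Milchtaich. Network topology and the efficiency of equilibrium. *Games Econom. Behav.* 57, 2006.

[14] H. Okamura, P. D. Seymour. Multicommodity flows in planar graphs. *J. Combin. Theory Ser. B* 31, 1981.

[15] T. Roughgarden. The maximum latency of selfish routing. In *Proc. 15th ACM–SIAM Symposium on Discrete Algorithms*, 2004.

[16] A. Schrijver. Decomposition of graphs on surfaces and a homotopic circulation theorem. *J. Combin. Theory Ser. B* 51:161–210, 1991.

[17] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
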